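# On Adjacency in Set Partitioning: A Short Proof of the Balas–Padberg Theorem

Claude

*Autonomous unpublished manuscript*

Balas and Padberg [*Opns. Res.* **23**, 74–90 (1975)] showed that two distinct integer solutions of a set-partitioning problem are adjacent on its linear relaxation exactly when the set of nonbasic columns leading from the first to the second is not decomposable. We prove this theorem, for an arbitrary basis at the first solution, by a single exchange of coordinates. The proof uses no pivot sequences, no total unimodularity, and no auxiliary graph. It also yields Trubin's theorem that every edge of the integer hull is an edge of the relaxation.

LET $A$ BE an $m\times n$ matrix with entries 0 and 1, let $e$ be the vector of $m$ ones, and let $N=\{1,\dots,n\}$. The set-partitioning problem asks for a cheapest integer point of

$$X=\{z\in R^n \mid Az=e,\ z\ge 0\}.$$

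We call the integer points of $X$ *integer solutions*, and write $X_I$ for their convex hull. As in reference 2, $A$ has no zero column, so integer solutions are 0-1 vectors and are vertices of both polytopes. We also take $A$ to have rank $m$, as a simplex tableau presupposes. Deleting redundant equations achieves this without changing $X$.

The main result of BALAS AND PADBERG,[2] their Theorem 3, tells from the tableau at one integer solution which other integer solutions are adjacent to it on $X$. Their column-generating algorithms, which we do not reexamine, rest on it. Its proof uses the pivoting theorem of their earlier paper.[1] One can also reach the result through the integral faces behind TRUBIN's theorem,[10,11] or through a connectivity criterion of the kind given by CHVÁTAL[4] and by PADBERG AND RAO.[9]

The present note needs none of these intermediate results. We take any feasible point supported on the columns of the two solutions and compare it with one point of the line joining them. The coordinates in which these two points *agree* can be exchanged between the two solutions. Either this exchange is a decomposition, or the two points coincide.

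Section 1 contains the whole proof. Section 2 compares it with the earlier arguments and records what it owes to them, and Section 3 works through a small example.

## 1. THE ADJACENCY THEOREM

FIX AN integer solution $x$ and any basis $B$ associated with it. Let $I$ and $J$ be the basic and nonbasic index sets, so that $x_j=0$ for $j\in J$. Since $B$ is nonsingular,

$$\text{two solutions of } Az=e \text{ that agree on } J \text{ are equal.} \tag{1}$$

Let $a_j$ be the $j$th column of $A$. For $j\in J$, let $\bar a_{kj}$, $k\in I$, be the entries of $B^{-1}a_j$. Extend this column to an $n$-vector $\bar a^j$ by putting $-1$ in position $j$ and 0 in the other positions of $J$. Then $A\bar a^j=0$. For $S\subseteq J$, put

$$x(S)=x-\sum_{j\in S}\bar a^j ,$$

and call $S$ *admissible* if

$$\sum_{j\in S}\bar a_{kj}\in\begin{cases}\{0,1\}, & k\in I,\ x_k=1,\\ \{0,-1\}, & k\in I,\ x_k=0.\end{cases} \tag{2}$$

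This is condition (3) of reference 2. Its meaning, given there in Theorems 1 and 2, is as follows.

**THEOREM 1.** *A set $S\subseteq J$ is admissible if and only if $S=\{j\in J\mid u_j=1\}$ for some integer solution $u$. In that case $u=x(S)$.*

*Proof.* The vector $x(S)$ solves $Az=e$, and it equals 1 on $S$ and 0 on $J-S$. By (1), it is the only such vector. Condition (2) says exactly that its basic components are also 0 or 1. ∎

An admissible set is *decomposable* if it is the union of two disjoint, nonempty, admissible sets. Two distinct vertices are *adjacent* if they lie in a common one-dimensional face.

**THEOREM 2** (Balas and Padberg). *Let $y\ne x$ be an integer solution, and let $Q=\{j\in J\mid y_j=1\}$. Then $x$ and $y$ are adjacent on $X$ if and only if $Q$ is not decomposable.*

*Proof.* By Theorem 1, $Q$ is admissible and $y=x(Q)$. In particular, $Q\neq\emptyset$.

(i) Suppose $Q$ is not decomposable. Let $U=\{j\in N\mid x_j=1\text{ or }y_j=1\}$. The face

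$$F=\{z\in X\mid z_j=0 \text{ for } j\notin U\}$$

contains $x$ and $y$, so it suffices to show that each $z\in F$ lies on the line through them. Choose $q\in Q$ and put

$$p=x+z_q\,(y-x),\qquad L=\{j\in N\mid z_j=p_j\}.$$

Since $x_q=0$ and $y_q=1$, we have $q\in L$.

For a row $i$, let $U_i=\{j\in U\mid a_{ij}=1\}$. This set has at most two elements, because $x$ and $y$ each cover row $i$ once. As $Az=Ap$, and $z$ and $p$ vanish outside $U$,

$$\sum_{j\in U_i}(z_j-p_j)=0. \tag{3}$$

If one of these at most two terms is zero, all are. Hence $U_i$ lies wholly inside $L$ or wholly outside it.

Let $u$ equal $y$ on $L$ and $x$ elsewhere, and let $v$ equal $x$ on $L$ and $y$ elsewhere. Both vanish outside $U$, and on every $U_i$ each of them coincides with $x$ or with $y$. Thus both are integer solutions, and by Theorem 1 the sets $Q\cap L$ and $Q-L$ are admissible. The first contains $q$, so the second must be empty. Therefore $z$ and $p$ agree on $Q$. Both vanish on $J-Q$, which is disjoint from $U$, and so $z=p$ by (1).

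(ii) Suppose $Q$ decomposes into $S$ and $T$. Then $x(S)$ and $x(T)$ are integer solutions, and

$$x(S)+x(T)=x+y.$$

A face containing $x$ and $y$ therefore contains the midpoint of $x(S)$ and $x(T)$, and hence contains $x(S)$. Every point of the line through $x$ and $y$ is constant on $Q$, whereas $x(S)$ is not. So the face is not one-dimensional. ∎

The first consequence is the form of the theorem used in column generation.

**COROLLARY 2.1.** *The integer vertices of $X$ adjacent to $x$ are precisely the points $x(S)$ for which $S\subseteq J$ is nonempty, admissible, and not decomposable.*

*Proof.* By Theorem 1, the integer solutions other than $x$ are the points $x(S)$ with $S$ nonempty and admissible. Apply Theorem 2 to each. ∎

**COROLLARY 2.2** (Trubin). *Distinct integer solutions $x$ and $y$ are adjacent on $X_I$ exactly when they are adjacent on $X$.*

*Proof.* If $Q$ is decomposable, part (ii) applies to faces of either polytope, since all four points lie in $X_I$. If it is not, part (i) shows that $F$ is an edge of $X$. Then $F\cap X_I$ is a face of $X_I$ that contains $x$ and $y$ and lies in a line, so it is an edge of $X_I$. ∎

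*Remark.* Part (i) produces $u$ and $v$ before it uses the hypothesis on $Q$, and $Q\cap L=\{j\in Q\mid z_j=z_q\}$. Thus any point $z$ of $F$ off the line through $x$ and $y$, fractional or not, displays a decomposition of $Q$: separate the indices at which $z$ equals $z_q$ from the rest.

## 2. RELATION TO EARLIER PROOFS

THE STATEMENTS of Section 1 are all known, and so are several ingredients of the proof. Part (ii) is the argument of reference 2, with a midpoint in place of a supporting hyperplane. The face $F$, and the fact that at most two variables remain in each of its equations, come from the standard proof of Trubin's theorem.[11] Exchanging part of one solution with part of another is the device of Chvátal's adjacency theorem for stable sets.[4] Our contribution is to choose $L$ as the set to exchange. This shortens part (i), the substantial direction, to which three other routes are known to us.

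*Pivot sequences.* The original proof designs an objective function for which $y$ is optimal. It then invokes Theorem 3.1 of reference 1 to get a monotone sequence of integer pivots from $x$ to $y$, extracts an intermediate solution, and uses the objective to show that the complementary vector is feasible. Most of the difficulty lies in the pivoting theorem.

*Integral faces.* The standard proof of Trubin's theorem checks that the columns indexed by $U$ form a totally unimodular matrix. By the theorem of HOFFMAN AND KRUSKAL,[6] the vertices of $F$ are then integer. To obtain Theorem 2, one adds that a face other than an edge has a third vertex $u$, and pairs $u$ with $x+y-u$. The adjacency results for general 0-1 programs[3,7] concern the integer hull, and need Trubin's theorem to be carried over to $X$. Our proof uses no criterion for total unimodularity and no integrality theorem, and it never selects a vertex of $F$.

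*Connected components.* This route is the closest to ours, and the most elementary of the three. One forms a graph on the indices where $x$ and $y$ differ, joining two indices when their columns share a row. Arguments of this kind appear in references 4 and 9, and in the work of ZAGHROUTI, SOUMIS, AND EL HALLAOUI.[12] They are used for other relaxations by Padberg[8] and, recently, by DEL PIA AND XU.[5] To obtain Theorem 2 in this way, one proves three things:

(a) If the graph is connected, values propagate along its paths and force $F$ into a line.

(b) Each component can be exchanged between $x$ and $y$.

(c) Each component meets $Q$, so that a disconnected graph splits $Q$ into nonempty parts.

Our set $L$ meets this graph in a union of components, so part (i) is a shortcut through this argument. It retains only the exchange (b). The graph and the induction along paths in (a) disappear, because $L$ is defined by the very equality that (a) has to establish. Step (c) disappears as well: $Q\cap L$ contains $q$ by construction, and the emptiness of $Q-L$ gives the conclusion directly.

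The accounts above of the works other than references 2 and 5 rest largely on recollection. No step of Section 1 depends on them.

## 3. NUMERICAL EXAMPLE

TABLE I shows a matrix $A=(B,R)$, where $B$ consists of the first four columns, together with its tableau. The associated solution is $x=(1,1,0,0,0,0,0)$, and the last two rows of the tableau are degenerate.

TABLE I
DATA FOR THE EXAMPLE

$$A=\begin{bmatrix}1&0&1&0&0&0&0\\1&0&0&0&1&0&1\\0&1&0&1&0&0&1\\0&1&0&0&0&1&0\end{bmatrix},\qquad B^{-1}R=\begin{bmatrix}1&0&1\\0&1&0\\-1&0&-1\\0&-1&1\end{bmatrix}.$$

First take $y=(0,0,1,1,1,1,0)$, so that $Q=\{5,6\}$. The face $F$ contains $z=\tfrac13(2,1,1,2,1,2,0)$. With $q=5$ we get $p=\tfrac13(2,2,1,1,1,1,0)$ and $L=\{1,3,5,7\}$. The exchange gives

$$u=(0,1,1,0,1,0,0),\qquad v=(1,0,0,1,0,1,0).$$

Thus $Q$ decomposes into $\{5\}$ and $\{6\}$, and $y$ is not adjacent to $x$.

Next take $y=(0,0,1,0,0,1,1)$, so that $Q=\{6,7\}$. The set $\{6\}$ is admissible, but $\{7\}$ is not, since $\bar a_{47}=1$ and $x_4=0$. Hence $Q$ is not decomposable, and $y$ is adjacent to $x$. One admissible proper subset therefore does not rule out adjacency, which is why part (i) constructs both $u$ and $v$.

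## REFERENCES

1. E. BALAS AND M. W. PADBERG, "On the Set-Covering Problem," *Opns. Res.* **20**, 1152–1161 (1972).
2. ——— AND ———, "On the Set-Covering Problem: II. An Algorithm for Set Partitioning," *Opns. Res.* **23**, 74–90 (1975).
3. ——— AND ———, "Adjacent Vertices of the All 0-1 Programming Polytope," *RAIRO Recherche Opérationnelle* **13**, 3–12 (1979).
4. V. CHVÁTAL, "On Certain Polytopes Associated with Graphs," *J. Combinatorial Theory (B)* **18**, 138–154 (1975).
5. A. DEL PIA AND Z. XU, "The One-Skeleton of Multilinear Polytopes and Their Standard Relaxations," arXiv:2611.15785 (2026).
6. A. J. HOFFMAN AND J. B. KRUSKAL, "Integral Boundary Points of Convex Polyhedra," in H. W. Kuhn and A. W. Tucker (eds.), *Linear Inequalities and Related Systems*, pp. 223–246, Princeton University Press, 1956.
7. T. MATSUI AND S. TAMURA, "Adjacency on Combinatorial Polyhedra," *Discrete Applied Mathematics* **56**, 311–321 (1995).
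8. M. PADBERG, "The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives," *Mathematical Programming* **45**, 139–172 (1989).
9. ——— AND M. R. RAO, "The Travelling Salesman Problem and a Class of Polyhedra of Diameter Two," *Mathematical Programming* **7**, 32–45 (1974).
10. V. A. TRUBIN, "On a Method of Solution of Integer Linear Programming Problems of a Special Kind," *Soviet Math. Dokl.* **10**, 1544–1546 (1969).
11. V. A. YEMELICHEV, M. M. KOVALEV, AND M. K. KRAVTSOV, *Polytopes, Graphs and Optimisation*, Cambridge University Press, 1984.
12. A. ZAGHROUTI, F. SOUMIS, AND I. EL HALLAOUI, "Integral Simplex Using Decomposition for the Set Partitioning Problem," *Opns. Res.* **62**, 435–449 (2014).
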